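\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Hierarchical exact controllability of fourth order parabolic equations with arbitrary penalization parameters and slightly superlinear terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stackelberg--Nash strategies for a clamped fourth order parabolic equation with a nonlinearity $F(u,\nabla u)$, one leader and any number of followers. The observation regions satisfy a rank condition, and the followers' targets approach the prescribed trajectory at the rate $\exp(-K(T-t)^{-1/3})$. We first prove that the leader can reach this trajectory exactly for \emph{all} positive values of the parameters in the followers' costs. The followers form a Nash equilibrium if $F=0$, and a Nash quasi-equilibrium if $F$ is $C^1$ and Lipschitz. Under a compatibility condition on the targets, the result still holds, for data of any size, when the derivatives of $F$ in $u$ and $\nabla u$ are $o(\log^3)$ and $o(\log^2)$. Next, if the followers' controls are sufficiently expensive, depending on the data, a term $bu\log^p(e+|u|)$ with $b\in\mathbb R$ and $p\le4$ may be added to $F$. The exponent $4$ is sharp for $b=-1$. In this last regime, for bounded data and Lipschitz $\nabla F$, we obtain a true Nash equilibrium in every dimension.
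\end{abstract}

\section{Introduction}

When several agents with different aims act on one system, there is usually no single cost to minimize, and one looks for an equilibrium. In a Stackelberg--Nash strategy one agent, the leader, announces a control. The others, the followers, answer with a Nash equilibrium of their own costs. We ask whether the leader can bring the state exactly onto a given trajectory in spite of this answer.

Hierarchical control of partial differential equations goes back to Lions \cite{L}, and approximate controllability with several followers to D\'iaz and Lions \cite{DL}. Exact controllability was obtained for heat equations by Araruna, Fern\'andez-Cara and Santos \cite{AFS}, and with different observation regions in \cite{AFGS}. The Kuramoto--Sivashinsky equation is treated in \cite{CS}. For fourth order equations in dimension $n\ge2$, You and Li \cite{YL} treated two followers and $F\in W^{1,\infty}$, and Li and Zhang \cite{LZ} treated a linear system. All these exact controllability results assume that the followers' controls are heavily penalized.

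With a single control, superlinear equations can be handled. Fern\'andez-Cara and Zuazua \cite{FZ} reached the growth $o(|u|\log^{3/2}|u|)$ for the heat equation. For the family $bu\log^p(2+|u|)$, Le Balc'h \cite{LB} recently reached $p<2$, and the critical case $p=2$ is settled in \cite{crit}. For fourth order equations, Carleman estimates in dimension $n\ge2$ are due to Guerrero and Kassab \cite{GK}, and semi-linear problems were studied by Kassab \cite{K}.

We consider the equation
\begin{equation}\label{state}
\begin{cases}
\cL u:=u_t+\Delta^2u+au+B\cdot\nabla u=F(u,\nabla u)+f\chi_{\cO}+\sum_{i=1}^Nv_i\chi_{\cO_i}&\text{in }Q,\\
u=\partial u/\partial\vec n=0\ \text{ on }\Gamma\times(0,T),\qquad u(0)=u_0\in L^2(\Omega).
\end{cases}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^4$ boundary $\Gamma$, $Q=\Omega\times(0,T)$, the coefficients $a,B$ are bounded on $Q$, and $F=F(u,\xi)$ belongs to $C^1(\mathbb R^{n+1})$. The sets $\cO,\cO_i,\cO_{i,d}\subset\Omega$ are open and nonempty. The $i$-th follower pays
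\[
J_i(f;v)=\frac{\alpha_i}2\int_0^T\!\!\int_{\cO_{i,d}}|u-\zeta_{i,d}|^2+\frac{\mu_i}2\int_0^T\!\!\int_{\cO_i}|v_i|^2,\qquad \alpha_i,\mu_i>0,
\]
with $J_i=+\infty$ if the solution does not exist on $[0,T]$. We put
\[
\kappa_i=\alpha_i/\mu_i,\qquad \kappa=\max_i\kappa_i .
\]
A vector $v=(v_1,\dots,v_N)$ with finite costs is a \emph{Nash equilibrium} for $f$ if each $v_i$ minimizes $J_i$ over $L^2(\cO_i\times(0,T))$ when the other controls are fixed. A \emph{trajectory} is a solution $\bar u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^2_0(\Omega))$ of $\cL\bar u=F(\bar u,\nabla\bar u)$. The leader's aim is
\begin{equation}\label{goal}
u(T)=\bar u(T).
\end{equation}

To state the assumptions, let $\pi=(\chi_{\cO_{1,d}},\dots,\chi_{\cO_{N,d}})$. Let $E\subset\mathbb R^N$ be spanned by the values of $\pi$ on those balls in $\cO$ on which $\pi$ is constant. We use the rank condition
\begin{equation}\label{rank}
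\cO\text{ is connected, and }\pi(x)\in E\text{ for a.e. }x\in\Omega,
\end{equation}
and the decay condition
\begin{equation}\label{decay}
\theta^{-1}(\zeta_{i,d}-\bar u)\in L^2(\cO_{i,d}\times(0,T))\quad(1\le i\le N),\qquad \theta(t)=e^{-K(T-t)^{-1/3}}.
\end{equation}
The constant $K$, given by Proposition \ref{obs}, depends only on $\Omega,\cO$ and the $\cO_{i,d}$. In some statements we also use the compatibility condition
\begin{equation}\label{compat}
(\zeta_{1,d}\chi_{\cO_{1,d}},\dots,\zeta_{N,d}\chi_{\cO_{N,d}})\in E\quad\text{a.e. in }Q,
\end{equation}
and the growth condition
\begin{equation}\label{growth}
\lim_{|U|\to\infty}\Big(\frac{|F_u(U)|}{\log^3|U|}+\frac{|\nabla_\xi F(U)|}{\log^2|U|}\Big)=0,\qquad U=(u,\xi).
\end{equation}

For $N=2$, conditions \eqref{rank} and \eqref{compat} cover the two configurations of \cite{YL}, in which both $\cO_{i,d}$ meet $\cO$. If the regions and the targets coincide, then $E=\mathbb R(1,1)$, and $\cO$ can be replaced by one of its components. If the sets $\cO_{i,d}\cap\cO$ differ on a ball and $\cO$ is connected, as the construction of the weights in \cite{YL} requires, then $E=\mathbb R^2$. Condition \eqref{decay} is weaker than the one in \cite{YL}, where the exponent is $1/2$.

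Assuming \eqref{rank} and \eqref{decay}, we prove the following.
\begin{itemize}
\item No restriction on $\alpha_i,\mu_i$ is needed if $F=0$ (Theorem \ref{thlin}), if $\nabla F$ is bounded, or if \eqref{compat} and \eqref{growth} hold (Theorem \ref{main}). As in \cite{YL}, the followers form a quasi-equilibrium in the nonlinear cases. This is our main result.
\item If $\kappa$ is small, depending on the data, then $bu\log^p(e+|u|)$ with $p\le4$ can be added to any $F$ satisfying \eqref{growth} (Theorem \ref{thfour}). For $b=-1$ and $p>4$ this fails in short time when the control regions miss a ball (Proposition \ref{sharp}).
\item The quasi-equilibria of Theorem \ref{thfour} are Nash equilibria in every dimension if the data are bounded, $\nabla F$ is Lipschitz and $\kappa$ is small (Theorem \ref{nash}). The corresponding statement in \cite{YL} is for $n\le20$.
\end{itemize}
We do not claim that equilibria are unique, and we do not know whether $\kappa$ has to be small when $3\le p\le4$.

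For large $\kappa$ the usual well-posedness argument for the optimality system is not available, and we avoid it. The forward--backward energy estimate is used only on a very short initial interval. The rest of $(0,T)$ is covered by a Carleman estimate that admits rapidly varying weights in time and unbounded coefficients.

Several devices come from earlier work. Splitting a fourth order operator into second order factors is used by Le Rousseau and Robbiano \cite{LR}. Weights that agree outside $\cO$ come from \cite{AFGS}, weights that stay finite at the initial time from \cite{BEG}, and the telescoping argument from Miller \cite{M}. Proposition \ref{approx}, which involves no followers, is a fourth order counterpart of the results in \cite{LB,crit}. We claim no priority for exploiting the special form of that nonlinearity.

Section 2 contains the energy and Carleman estimates. Section 3 treats the linear problem and Section 4 the semi-linear one.

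\section{Preliminaries}

We write $\|\cdot\|$ for the $L^2$ norm on $\Omega$ or on $\Omega\times I$, where $I$ is the time interval under consideration. In $\|\cdot\|_\omega$ the variable $x$ is restricted to $\omega$. Put $X(I)=C(\bar I;L^2(\Omega))\cap L^2(I;H_0^2(\Omega))$ and $X=X(0,T)$. For $s\ge1$ let
\[
|y|_s=\sup_{t\in I}\|y(t)\|+s^2\|y\|+s\|\nabla y\|+\|\nabla^2y\|,\qquad \|y\|_{X(I)}=|y|_1 .
\]
Set $r=\frac{2(n+4)}{n+2}$, $r_*=\frac{2(n+4)}n$, $q=\frac{n+4}2$ and $r'=\frac r{r-1}$, so that $\frac1q+\frac2r=1$. The Gagliardo--Nirenberg and H\"older inequalities give
\begin{equation}\label{GN}
\|y\|_{L^{r_*}}+s\|y\|_{L^r}+\|\nabla y\|_{L^r}\le C(n)|y|_s .
\end{equation}

For $c,D\in L^q(\Omega\times I)$ we consider
\[
Ly=y_t+\Delta^2y+cy+D\cdot\nabla y,\qquad L^*y=-y_t+\Delta^2y+cy-\nabla\cdot(Dy).
\]
By \eqref{GN} and density, the $L^2$ theory of $\partial_t+\Delta^2$ in $X(I)$ extends to sources $g+\nabla\cdot g'$ with $g,g'\in L^{r'}$. This includes existence, uniqueness, energy identities and Green's formula. The lower order terms are sources of this type, with small norm on short intervals. Hence the same theory holds for $L$ forward in time and for $L^*$ backward in time.

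\begin{definition}
The pair $(c,D)$, or the operator $L$, is \emph{$(\ve,s)$-admissible} if
\[
\|(|c|-\ve s^3)_+\|_{L^q}+\|(|D|-\ve s^2)_+\|_{L^q}\le\ve .
\]
\end{definition}

This property is preserved when $\ve$ or $s$ increases. A family bounded in $L^{2q}$ is $(\ve,s)$-admissible for a common large $s$. For an admissible pair, \eqref{GN} yields
\begin{equation}\label{lower}
\iint(|c|+s|D|)|y||z|+|D||\nabla y||z|\le C\ve s^{-1}|y|_s|z|_s .
\end{equation}

\begin{lemma}\label{energy}
There are $\ve_0,C>0$, depending only on $n$, with the following property. Let $L$ be $(\ve_0,s)$-admissible and $y\in X(I)$. Suppose that $Ly=g$ and $t_0=\inf I$, or that $L^*y=g$ and $t_0=\sup I$. Put $\|g\|_*=\min\{s^{-3/2}\|g\|,\|g\|_{L^{r'}}\}$. Then
\begin{align}
\|y\|_{X(I)}&\le C\big(\|y(t_0)\|+\|g\|_*+s^{3/2}\|y\|\big),\label{E1}\\
\|y\|_{X(I)}&\le Ce^{Cs^3|I|}\big(\|y(t_0)\|+\|g\|_*\big).\label{E2}
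\end{align}
\end{lemma}

\begin{proof}
We have $\|\nabla^2y\|=\|\Delta y\|$ and $\|\nabla y\|^2\le\|y\|\|\Delta y\|$. Together with \eqref{GN}, this gives
\[
\iint|c|y^2+|D||\nabla y||y|\le C\ve_0\big(s^3\|y\|^2+|y|_1^2\big),\qquad \iint|gy|\le C\|g\|_*\big(s^{3/2}\|y\|+|y|_1\big).
\]
The energy identity now gives \eqref{E1}. Applying \eqref{E1} on subintervals and using Gronwall's lemma gives \eqref{E2}.
\end{proof}

Let $\omega\subset\subset\Omega$ be open and nonempty. We call $\rho\in C^4(\overline\Omega)$ \emph{adapted to $\omega$} if $0<\rho\le1$ in $\Omega$, $\rho=0$ on $\Gamma$ and $\nabla\rho\ne0$ on $\overline\Omega\setminus\omega$. Such functions exist by \cite{FI}. Fix one, together with an open set $\omega'\subset\subset\omega$ containing its critical points. For $\lambda,s\ge1$ put
\[
\varphi=e^{-\lambda}(e^{\lambda\rho}-1),\qquad \sigma=s\lambda e^{\lambda(\rho-1)} .
\]
Then $0\le\varphi\le1$, $s\nabla\varphi=\sigma\nabla\rho$, $s\varphi\le\sigma/\lambda$, and $\varphi$ is comparable to the distance to $\Gamma$. In the rest of this section, constants may depend on $\Omega,\omega,\rho,\lambda$.

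To deal with the boundary, we convexify the weight in a layer of width $R/s$:
\[
\Psi_0=s\varphi+\frac R2e^{-s\varphi/R},\qquad \Psi_1=\Psi_0-\frac{s\varphi}{2R}.
\]

\begin{lemma}\label{second}
There is $\lambda_0$ such that for each $\lambda\ge\lambda_0$ there are $R_0\ge4$ and $C$ with the following property. Let $s\ge R\ge R_0$ and $\Psi\in\{\Psi_0,\Psi_1\}$. Let $m=m_1+im_2\in C^2(\overline\Omega;\mathbb C)$, where $m_2$ does not change sign, $|m_1|\le|m_2|+\sigma^2$ and $|\nabla m|\le\sigma^2$. Then every $z\in H^2$ with compact support in $\Omega\setminus\overline{\omega'}$ satisfies
\[
s^{3/2}\|e^\Psi z\|+s^{1/2}\|e^\Psi\nabla z\|+s^2R^{-1/2}\|e^{\Psi-s\varphi/(2R)}z\|\le C\|e^\Psi(\Delta+m)z\| .
\]
\end{lemma}

\begin{proof}
Write $\Psi=H(\varphi)$, so that $s/4\le H'\le s$ and $H''=\frac{s^2}{2R}e^{-s\varphi/R}$. We have $\nabla\Psi=s^{-1}H'\sigma\nabla\rho$ and
\[
\nabla^2\Psi=s^{-1}H'\sigma(\nabla^2\rho+\lambda\nabla\rho\otimes\nabla\rho)+H''\nabla\varphi\otimes\nabla\varphi .
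\]
Let $c_0,C_0$ denote positive constants independent of $\lambda,R,s$. Outside $\omega'$,
\[
|\nabla\Psi|\le C_0\sigma,\qquad\nabla^2\Psi\ge-C_0\sigma,\qquad \nabla^2\Psi(\nabla\Psi,\nabla\Psi)\ge c_0\lambda\sigma^3+c_\lambda s^2H'' .
\]
If $R_0$ is large in terms of $\lambda$, then also $\sigma\ge\lambda$ and
\[
|\Delta^2\Psi|\le C(s+s^2R^{-2}H'')\le\sigma^3+c_\lambda s^2H''.
\]

Let $v=e^\Psi z$. Then $e^\Psi(\Delta+m)z=Sv+Av$, where
\[
S=\Delta+|\nabla\Psi|^2+m_1,\qquad A=-2\nabla\Psi\cdot\nabla-\Delta\Psi+im_2 .
\]
Integration by parts gives
\begin{align*}
2\re(Sv,Av)&=\int4\nabla^2\Psi(\nabla v,\nabla\bar v)-2\im(\bar v\,\nabla m_2\cdot\nabla v)\\
&\quad+\int\big(4\nabla^2\Psi(\nabla\Psi,\nabla\Psi)-\Delta^2\Psi+2\nabla\Psi\cdot\nabla m_1\big)|v|^2\\
&\ge\int(c_0\lambda\sigma^3+c_\lambda s^2H'')|v|^2-C_0\int(\sigma|\nabla v|^2+\sigma^3|v|^2).
\end{align*}
To estimate the gradient, we use the identities
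\begin{align*}
\int\sigma|\nabla v|^2&=-\re\int\sigma\bar vSv+\int\big(\sigma|\nabla\Psi|^2+\sigma m_1+\tfrac12\Delta\sigma\big)|v|^2,\\
\int\sigma m_2|v|^2&=\im\int\sigma\bar v\,(Av+2\nabla\Psi\cdot\nabla v).
\end{align*}
Since $m_2$ has one sign, the second identity controls $\int\sigma|m_2||v|^2$. As $|m_1|\le|m_2|+\sigma^2$ and $\sigma\ge\lambda$, the first then gives
\[
\int\sigma|\nabla v|^2\le C_0\int\sigma^3|v|^2+C_0\lambda^{-1}(\|Sv\|^2+\|Av\|^2).
\]
For large $\lambda$ we conclude that $\int(s^3+s^2H'')|v|^2+s|\nabla v|^2\le C\|Sv+Av\|^2$, which is the assertion.
\end{proof}

Fix $\lambda\ge\lambda_0$. Let $\mathcal V(\ve,s)$ be the set of potentials $V=W^2$ or $V=-W^2$ such that $0\le W\in C^2(\overline\Omega)$ and
\begin{equation}\label{W}
W+|\nabla W|\le\tfrac12\sigma^2,\quad|\nabla W|^2\le s^{9/4}W,\quad|\nabla^2W|\le s^{5/2}\ \text{ in }\Omega,\qquad W\le\ve s^2\ \text{ on }\Gamma .
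\end{equation}
To such a potential we attach the function
\[
\gamma=s^3+s^{3/2}|V|^{1/2}.
\]
Note that $|V|+\gamma\le Cs^4$.

\begin{lemma}\label{fourth}
There are $\ve,s_1,C>0$ such that for $s\ge s_1$, $V\in\mathcal V(\ve,s)$, $\tau\in\mathbb R$ and $y\in H^4\cap H_0^2(\Omega)$,
\[
\|\gamma e^{s\varphi}y\|\le C\big(\|e^{s\varphi}(\Delta^2+V+i\tau)y\|+\|\gamma e^{s\varphi}y\|_\omega\big).
\]
\end{lemma}

\begin{proof}
Put $P_0=\Delta^2+i\tau$ and $P=P_0+V$. Constants $C$ do not depend on $R$ until $R$ is fixed.

\emph{Step 1: $y$ has compact support in $\Omega\setminus\overline{\omega'}$.} For $V=\pm W^2$, the function $\mp(W^2+1)-i\tau$ takes its values in the open left or right half-plane. It therefore has a $C^2$ square root $m$. If $\im m$ vanishes at one point, it vanishes everywhere. Moreover $|m|\ge W$ and $|\re m|\le|\im m|+W+1$. Differentiating $m^2$ and using \eqref{W}, we find
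\begin{equation}\label{m}
|\nabla m|\le|\nabla W|\le s^{-9/8}\gamma,\qquad|\Delta m|\le|\Delta W|+2|\nabla W|^2/|m|\le Cs^{5/2}.
\end{equation}
Thus Lemma \ref{second} applies to $m$ and to $-m$. The functions $z_\pm=(\Delta\pm m)y$ satisfy
\[
(\Delta\mp m)z_\pm=f_\pm:=(\Delta^2-m^2)y\pm(2\nabla m\cdot\nabla y+y\Delta m).
\]
Let $\mathcal F=\|e^{\Psi_0}f_+\|+\|e^{\Psi_0}f_-\|$. Lemma \ref{second} gives
\[
s^{3/2}\|e^{\Psi_0}z_\pm\|+s^{1/2}\|e^{\Psi_0}\nabla z_\pm\|+s^2R^{-1/2}\|e^{\Psi_1}z_\pm\|\le C\mathcal F .
\]
We apply that lemma again, to $y$, with each of the two weights. Using also $2my=z_+-z_-$ and the gradient of this identity, we get
\begin{equation}\label{int}
\|\gamma e^{\Psi_0}y\|+s^{-1}\|\gamma e^{\Psi_0}\nabla y\|+s^4R^{-1}\|e^{\Psi_0-s\varphi/R}y\|\le C\mathcal F .
\end{equation}
By \eqref{m}, $|f_\pm|\le|Py|+Cs^{-1/8}\gamma(|y|+s^{-1}|\nabla y|)$. So for large $s$, \eqref{int} holds with $\|e^{\Psi_0}Py\|$ in place of $\mathcal F$.

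\emph{Step 2: estimates in a boundary layer.} On concentric balls we have, uniformly in $\tau$,
\begin{equation}\label{ball}
\sum_{j\le3}\delta^j\|\nabla^jy\|_{B_\delta}\le C\big(\|y\|_{B_{2\delta}}+\delta^4\|P_0y\|_{B_{2\delta}}\big).
\end{equation}
Indeed, the usual proof for $\Delta^2$ applies, because $\|\Delta^2z\|\le\|P_0z\|$ on $\mathbb R^n$ and $i\tau$ commutes with cut-off functions.

Let $\beta_\delta=\beta(\varphi/\delta)$, where $\beta$ is smooth, $0\le\beta\le1$, $\beta=0$ on $[0,1]$ and $\beta=1$ on $[2,\infty)$. Let $\Lambda_\delta=\{\delta/2<\varphi<3\delta\}$. Covering $\{\delta\le\varphi\le2\delta\}$ by balls of radius comparable to $\delta\le1$, we obtain from \eqref{ball}
\begin{equation}\label{comm}
\|[\Delta^2,\beta_\delta]y\|\le C\big(\delta^{-4}\|y\|_{\Lambda_\delta}+\|P_0y\|_{\Lambda_\delta}\big).
\end{equation}
For $z=(1-\beta_\delta)y$, Hardy's inequality gives $\|z\|\le C\delta\|\nabla z\|$, hence $\|z\|\le C\delta^2\|\Delta z\|$. Since $\|\Delta z\|^2=\re(P_0z,z)$, it follows that $\|z\|\le C\delta^4\|P_0z\|$. By \eqref{comm},
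\begin{equation}\label{layer}
\|y\|_{\{\varphi<3\delta\}}\le C\big(\|y\|_{\Lambda_\delta}+\delta^4\|P_0y\|_{\{\varphi<3\delta\}}\big).
\end{equation}
For $\delta=R/s$ we have $\delta^4|V|\le R^4(\ve+CR/s)^2$ on $\{\varphi<3\delta\}$. So for this $\delta$ we may replace $P_0$ by $P$ in \eqref{layer}, provided $\ve$ and $1/s$ are small in terms of $R$.

\emph{Step 3: conclusion.} Let $\tilde\beta$ vanish near $\overline{\omega'}$, with $1-\tilde\beta\in C_c^\infty(\omega)$. Take $s$ so large that $\{\varphi<3R/s\}$ misses $\omega$, and apply Step 1 to $\tilde y=\tilde\beta\beta_{1/s}y$. On $\Lambda_{1/s}$ we have $\Psi_0\le R/2+3$. Hence \eqref{comm} with $\delta=1/s$ and \eqref{layer} with $\delta=R/s$ give
\[
\|e^{\Psi_0}[\Delta^2,\beta_{1/s}]y\|\le Ce^{R/2}s^4\|y\|_{\Lambda_{R/s}}+C_R\|e^{s\varphi}Py\|.
\]
On $\Lambda_{R/s}$ we have $\tilde y=y$ and $\Psi_0\ge3R/4$. So the third term of \eqref{int} is at least
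\[
e^{-3}R^{-1}e^{3R/4}s^4\|y\|_{\Lambda_{R/s}}.
\]
We now fix $R$ so large that half of this term absorbs the first part of the commutator. The other half controls $\|\gamma e^{s\varphi}y\|_{\{\varphi<3R/s\}}$ through \eqref{layer}.

From now on $\Psi_0-s\varphi$ is bounded. Finally, \eqref{ball} with $\delta=1/s$ gives
\[
\|e^{s\varphi}[\Delta^2,\tilde\beta]y\|\le C\big(s^3\|e^{s\varphi}y\|_\omega+\|e^{s\varphi}Py\|\big).
\]
The lemma follows.
\end{proof}

\begin{proposition}\label{carleman}
For $\lambda\ge\lambda_0$ there are $\ve,s_1,C>0$, independent of the bounded interval $I$, with the following property. Let $s\ge s_1$ and let $L$ be $(\ve,s)$-admissible. Let $V\in C^1(\overline\Omega\times\bar I)$ satisfy $V(\cdot,t)\in\mathcal V(\ve,s)$ for each $t$. Assume that some Lipschitz function $\nu(t)$ satisfies
\begin{equation}\label{nu}
s^3\le\nu\le\gamma,\qquad|\nu'|+|V_t|\le\ve\nu^2 .
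\end{equation}
If $y\in X(I)$ vanishes at both ends of $I$, and $Ly+Vy=g$ or $L^*y+Vy=g$ with $g\in L^2$, then
\[
\|\gamma e^{s\varphi}y\|\le C\big(\|e^{s\varphi}g\|+\|\gamma e^{s\varphi}y\|_\omega\big).
\]
\end{proposition}

\begin{proof}
Suppose first that $V$ does not depend on $t$. Extend $y$ by zero to all times, and put
\[
k=\pm y_t+\Delta^2y+Vy,\qquad\mathcal M=s^{-2}\|e^{s\varphi}g\|+\ve s^{-1}|e^{s\varphi}y|_s,
\]
with the sign $+$ for $L$ and $-$ for $L^*$. By \eqref{lower}, on any time interval,
\[
\Big|\int\langle k,e^{2s\varphi}z\rangle\,dt\Big|\le C\mathcal M|e^{s\varphi}z|_s .
\]
For a large constant $C_1$, interpolation gives the G\aa rding inequality
\[
\int_\Omega\Delta z\,\Delta(e^{2s\varphi}z)+C_1s^4\|e^{s\varphi}z\|^2\ge\tfrac12\|\Delta(e^{s\varphi}z)\|^2+s^4\|e^{s\varphi}z\|^2,\qquad z\in H_0^2(\Omega).
\]
Let $y_1$ solve $\pm\partial_ty_1+\Delta^2y_1+C_1s^4y_1=k$, with clamped boundary conditions, and vanish when $\pm t$ is sufficiently negative. The weighted energy identities for $y_1$ and $y$ give
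\begin{equation}\label{y1}
|e^{s\varphi}y_1|_s\le C\mathcal M,\qquad|e^{s\varphi}y|_s\le C\big(\mathcal M+s^2\|e^{s\varphi}y\|\big).
\end{equation}

The function $y_2=y-y_1\in L^2(\mathbb R;H^2_0)$ solves
\[
\pm\partial_ty_2+\Delta^2y_2+Vy_2=(C_1s^4-V)y_1\in L^2 .
\]
Its Fourier transform in time lies in $H^4\cap H^2_0$ at almost every frequency. Lemma \ref{fourth}, Plancherel's theorem and the first bound in \eqref{y1} yield
\[
\|\gamma e^{s\varphi}y\|\le C\big(s^2\mathcal M+\|\gamma e^{s\varphi}y\|_\omega\big).
\]
The second bound in \eqref{y1} gives $s^2\mathcal M\le C(\|e^{s\varphi}g\|+\ve s^3\|e^{s\varphi}y\|)$. For small $\ve$ this proves the estimate.

In the general case, take $\beta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\beta(\cdot-j)^2=1$, and put
\[
\beta_j(t)=\beta\Big(\sqrt\ve\int_{\inf I}^t\nu-j\Big).
\]
Choose $t_j$ in the support of $\beta_j$. By \eqref{nu}, on this support $\nu$ is comparable to $\nu(t_j)$, and
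\[
|\beta_j'|+|V-V(\cdot,t_j)|\le C\sqrt\ve\,\nu,\qquad|\gamma-\gamma(\cdot,t_j)|\le C\ve^{1/4}\nu .
\]
Apply the first case to $\beta_jy$ with the potential $V(\cdot,t_j)$, and sum the squares. The error is at most $C\sqrt\ve\|\nu e^{s\varphi}y\|$, and it is absorbed for small $\ve$.
\end{proof}

\section{The linear case}

\subsection{Nash equilibrium}

Let $F=0$, $w=u-\bar u$ and $w_{i,d}=\zeta_{i,d}-\bar u$. Let $\phi_i$ solve $\cL^*\phi_i=(w-w_{i,d})\chi_{\cO_{i,d}}$ with $\phi_i(T)=0$. By Green's formula, the gradient of $J_i$ with respect to $v_i$ is $\alpha_i\phi_i+\mu_iv_i$ on $\cO_i$. Since $J_i$ is convex, $v$ is a Nash equilibrium if and only if $v_i=-\kappa_i\phi_i$ on $\cO_i$ for all $i$.

With the semi-linear case in mind, we allow two operators $L_1,L_2$ of the type considered in Section 2, and a source $h$. We look for $f$ and $w,\phi_i\in X$ such that
\begin{equation}\label{sys}
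\begin{cases}
L_1w=h+f\chi_\cO-\sum_i\kappa_i\phi_i\chi_{\cO_i},&w(0)=w_0,\quad w(T)=0,\\
L_2^*\phi_i=(w-w_{i,d})\chi_{\cO_{i,d}},&\phi_i(T)=0 .
\end{cases}
\end{equation}

\subsection{Null controllability}

We solve \eqref{sys} by duality with the system
\begin{equation}\label{adj}
L_1^*\psi+\sum_i\eta_i\chi_{\cO_{i,d}}=g_0,\qquad L_2\eta_i-\kappa_i\psi\chi_{\cO_i}=g_i,\qquad\eta_i(0)=0 .
\end{equation}
Write $\eta=(\eta_1,\dots,\eta_N)$, and let $\Pi_E$ be the orthogonal projection onto $E$.

\begin{proposition}\label{obs}
Assume \eqref{rank}. There are $K\ge1$ and $\ve\in(0,\ve_0]$, depending only on $\Omega,\cO$ and the $\cO_{i,d}$, with the following property. Suppose that
\begin{equation}\label{s0}
s_0\ge K(1+T^{-1/2}+\kappa^{1/6}),\qquad L_1\text{ and }L_2\text{ are }(\ve,s_0)\text{-admissible}.
\end{equation}
If $\psi,\eta_i\in X$ satisfy \eqref{adj} with $g_0,\dots,g_N\in L^2(Q)$, then
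\[
\|\psi(0)\|+\|\theta\psi\|+\|\theta\,\Pi_E\eta\|\le e^{Ks_0}\cD,\qquad\cD:=\|\psi\|_{L^1(\cO\times(0,T))}+\sum_{i=0}^N\|g_i\| .
\]
\end{proposition}

\begin{proof}
All constants below depend only on $\Omega,\cO$ and the $\cO_{i,d}$, and $K$ is chosen last.

Take a basis $\pi_1,\dots,\pi_d$ of $E$ and balls $\omega_k\subset\subset\mathcal B_k\subset\subset\cO$ with $\pi=\pi_k$ on $\mathcal B_k$. Put
\[
\varkappa=\max\{1,\kappa\}^{1/2},\quad h_k=\varkappa^{-1}\pi_k\cdot\eta,\quad Y=(\psi,h_1,\dots,h_d),\quad\cN(t)=\|Y\|_{L^2(\Omega\times(0,t))}.
\]
Then $\varkappa\le K^{-3}s_0^3$. By \eqref{rank},
\begin{equation}\label{couple}
|L_1^*\psi|\le C\varkappa\sum_k|h_k|+|g_0|,\qquad|L_2h_k|\le C\varkappa|\psi|+\sum_i|g_i| .
\end{equation}
In Steps 1--3 we fix $s\ge s_0$ and $T'\in[T/2,T]$, and work on $I=(0,T')$ with
\[
\vartheta(t)=\min\{1,\ s^3t,\ s^3(T'-t)\}.
\]

\emph{Step 1: local terms.} Let $\cA=\cN(T')+\cD$. By \eqref{E1} and \eqref{couple}, $\|\vartheta Y\|_{X(I)}\le Cs^{3/2}\cA$. Interpolate between $L^1$ and $L^{r_*}$, and use $\|\nabla z\|_{\mathcal B_k}^2\le C\|z\|_{\mathcal B_k}\|z\|_{X(I)}$. For some $\iota=\iota(n)\in(0,1)$ we get
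\[
\mathcal Z:=\|\vartheta\psi\|_\cO+\|\vartheta\psi\|_{L^r(\cO\times I)}+\sum_k\|\vartheta\nabla\psi\|_{\mathcal B_k}\le Cs^{3/2}\cA^{1-\iota}\cD^\iota .
\]

Let $0\le\beta\in C_c^\infty(\mathcal B_k)$ equal $1$ on $\omega_k$. Since $\varkappa h_k=g_0-L_1^*\psi$ on $\mathcal B_k$,
\[
\varkappa\iint\beta\vartheta^2h_k^2=\iint\beta\vartheta^2h_kg_0-\int_I\langle L_1(\beta\vartheta^2h_k),\psi\rangle\,dt .
\]
If $D_1$ denotes the first order coefficient of $L_1$, then
\[
L_1(\beta\vartheta^2h_k)=2\vartheta\vartheta'\beta h_k+\vartheta^2\big(\beta L_2h_k+\beta(L_1-L_2)h_k+h_kD_1\cdot\nabla\beta+[\Delta^2,\beta]h_k\big).
\]
In the commutator we move one derivative onto $\psi$. By \eqref{GN}, \eqref{couple} and admissibility, the pairing with $\psi$ is then bounded by $Cs^{9/2}\cA\mathcal Z$. Consequently
\[
\mathcal I:=\|\vartheta\psi\|_\cO+\sum_k\|\vartheta h_k\|_{\omega_k}\le Cs^3\cA^{1-\iota/2}\cD^{\iota/2}.
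\]
Young's inequality gives
\begin{equation}\label{loc}
e^{2s}\mathcal I\le e^{Cs}\cD+e^{-2s}\cN(T').
\end{equation}

\emph{Step 2: the Carleman estimate.} Let $\rho_1$ be adapted to $\omega_1$. Since $\cO$ is connected, for $k\ge2$ there is a smooth diffeomorphism $\mathcal T_k$ that maps $\overline{\omega_1}$ into $\omega_k$ and is the identity outside a compact subset of $\cO$. Then $\rho_k=\rho_1\circ\mathcal T_k^{-1}$ is adapted to $\omega_k$.

Multiply $\rho_1$ by a smooth function with values in $(0,1]$ that is small on these compact sets and equals $1$ outside a larger compact subset of $\cO$. This gives a function $\rho_0$ adapted to some $\omega_0\subset\subset\cO$, with $\rho_0\le\rho_k$. For a common large $\lambda$, the corresponding weights satisfy
\begin{equation}\label{order}
\varphi_0\le\varphi_k\ \text{ in }\Omega,\qquad\varphi_0=\varphi_k\ \text{ outside }\cO .
\end{equation}
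Fix $\ve\le\ve_0$ so that Proposition \ref{carleman} holds for all of them.

For a small constant $\delta\le1/8$, put
\[
\Theta(t)=-4s\big(e^{-\delta s^3t}+e^{-\delta s^3(T'-t)}\big),\qquad\nu=s^{3/2}(s^3+|\Theta'|)^{1/2},\qquad\ell=\ell(s)=\frac3{\delta s^3}.
\]
For large $K$, \eqref{s0} implies $3\ell\le T'$ and $e^{-\delta s^3T'/2}\le1/s$. The second inequality gives
\[
|\Theta''|\le\delta s^3(|\Theta'|+s^3)=\delta\nu^2 .
\]
Also $|\nu'|\le\delta\nu^2$ and $|\Theta'|\le4\delta s^4$. Hence, for small $\delta$, the potentials $V=\pm\Theta'$ satisfy \eqref{W} and \eqref{nu}.

Apply Proposition \ref{carleman} to $\vartheta e^\Theta\psi$ with $\varphi_0$ and $V=\Theta'$, and to $\vartheta e^\Theta h_k$ with $\varphi_k$ and $V=-\Theta'$. Add the results. By \eqref{order} and $\varkappa\le K^{-3}s^3$, the coupling terms in \eqref{couple} are absorbed, except for a term involving $\psi$ on $\cO$.

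We have $\Theta\le-7s/2$ where $\vartheta'\ne0$, and $\Theta\ge-s/2$ on $(\ell,T'-\ell)$. Therefore
\[
s^3e^{-s/2}\|Y\|_{L^2(\Omega\times(\ell,T'-\ell))}\le C\big(e^s\cD+s^4e^s\mathcal I+s^3e^{-5s/2}\cN(T')\big).
\]
By \eqref{loc},
\begin{equation}\label{mid}
\|Y\|_{L^2(\Omega\times(\ell,T'-\ell))}\le e^{Cs}\cD+Ce^{-2s}\cN(T').
\end{equation}

\emph{Step 3: the initial interval.} Choose $t'\in(\ell,2\ell)$ with
\[
\|\psi(t')\|\le\ell^{-1/2}\|Y\|_{L^2(\Omega\times(\ell,2\ell))}.
\]
Apply \eqref{E2} on $(0,t')$, backward for $\psi$ and forward for the $h_k$. Since $s^3t'\le6/\delta$ and $h_k(0)=0$,
\[
\|Y\|_{X(0,t')}\le C\big(\|\psi(t')\|+\cD+\varkappa s^{-3}\|Y\|_{X(0,t')}\big).
\]
The last term is absorbed for large $K$, whatever the value of $\kappa$. Together with \eqref{mid}, this gives a constant $M$ such that
\begin{equation}\label{interp}
\|\psi(0)\|+\cN(T'-\ell(s))\le e^{Ms}\cD+e^{-s}\cN(T')\qquad(s\ge s_0,\ T/2\le T'\le T).
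\end{equation}

\emph{Step 4: telescoping.} Put
\[
s_j=s_0\Big(\frac{M+2}{M+1}\Big)^j,\qquad T_j=T-\sum_{i\ge j}\ell(s_i)=T-C_2s_j^{-3},\qquad\cN_j=\|\psi(0)\|+\cN(T_j).
\]
For large $K$ we have $T_0\ge T/2$. By \eqref{interp},
\[
e^{-(M+1)s_j}\cN_j\le e^{-s_j}\cD+e^{-(M+1)s_{j+1}}\cN_{j+1}.
\]
The sequence $\cN_j$ is bounded, so summation gives $\cN_j\le Ce^{(M+1)s_j}\cD$. If $K\ge(M+3)C_2^{1/3}$, then $\theta\le e^{-(M+3)s_j}$ on $(T_j,T_{j+1})$. Hence
\[
\|\psi(0)\|+\|\theta Y\|\le\cN_0+\sum_{j\ge0}e^{-(M+3)s_j}\cN_{j+1}\le Ce^{(M+1)s_0}\cD .
\]
Since $|\Pi_E\eta|\le Cs_0^3|Y|$, the proposition follows.
\end{proof}

\begin{proposition}\label{control}
Assume \eqref{rank} and \eqref{s0}. Suppose that
\[
A_0=\|w_0\|+\|\theta^{-1}h\|\quad\text{and}\quad A_1=\sum_i\|\theta^{-1}w_{i,d}\|_{\cO_{i,d}}
\]
are finite. Then \eqref{sys} has a solution with
\begin{equation}\label{b1}
\|f\|_{L^\infty}+\|w\|_X\le C_Te^{2Ks_0}\big(A_0+\kappa e^{Cs_0^3T}A_1\big).
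\end{equation}
If $(w_{i,d}\chi_{\cO_{i,d}})_i\in E$ a.e., it has a solution with
\begin{equation}\label{b2}
\|f\|_{L^\infty}+\|w\|_X\le C_Te^{2Ks_0}(A_0+A_1).
\end{equation}
Here $C=C(n)$, and $C_T$ depends only on $T,\Omega,\cO$ and the $\cO_{i,d}$.
\end{proposition}

\begin{proof}
We start with the second assertion. Consider all $\psi,\eta_i\in X$ with $\eta_i(0)=0$ and $L_1^*\psi,L_2\eta_i\in L^2(Q)$, and define $g_0,\dots,g_N$ by \eqref{adj}. Put
\[
\mathcal G=(w_0,\psi(0))+\iint h\psi+\sum_i\iint w_{i,d}\eta_i\chi_{\cO_{i,d}} .
\]
The last sum involves only $\Pi_E\eta$, so Proposition \ref{obs} gives $|\mathcal G|\le e^{Ks_0}(A_0+A_1)\cD$. By the Hahn--Banach theorem there are $w,\phi_i\in L^2(Q)$ and $f\in L^\infty(\cO\times(0,T))$, each of norm at most $e^{Ks_0}(A_0+A_1)$, such that
\[
\mathcal G=\iint wg_0-\sum_{i=1}^N\iint\phi_ig_i-\iint f\psi\chi_\cO .
\]
Taking $\psi=0$ shows that $\phi_i$ is the solution of the second line of \eqref{sys}. Taking $\eta=0$ gives
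\[
\iint wL_1^*\psi=(w_0,\psi(0))+\iint\Big(h+f\chi_\cO-\sum_i\kappa_i\phi_i\chi_{\cO_i}\Big)\psi .
\]
The functions with $\psi(T)=0$ identify $w$ as the solution of the first equation with initial value $w_0$. Green's formula for arbitrary $\psi(T)$ then gives $w(T)=0$. Now \eqref{b2} follows from \eqref{E1} and $\kappa\le s_0^6$.

For general targets, let $\phi_i^0$ solve $L_2^*\phi_i^0=-w_{i,d}\chi_{\cO_{i,d}}$ with $\phi_i^0(T)=0$. Since $\theta$ decreases, \eqref{E2} on $(t,T)$ gives
\[
\|\phi_i^0(t)\|\le Ce^{Cs_0^3T}\theta(t)A_1 .
\]
Apply \eqref{b2} with zero targets and the source $h-\sum_i\kappa_i\phi_i^0\chi_{\cO_i}$. Adding $\phi_i^0$ to the resulting $\phi_i$ proves \eqref{b1}.
\end{proof}

\begin{theorem}\label{thlin}
Let $F=0$, and assume \eqref{rank} and \eqref{decay}. For all $\alpha_i,\mu_i>0$ and $u_0\in L^2(\Omega)$ there are a leader $f\in L^\infty(\cO\times(0,T))$ and an associated Nash equilibrium such that \eqref{goal} holds. If also \eqref{compat} holds, one can achieve
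\[
\|f\|_{L^\infty}\le C_Te^{C(1+T^{-1/2}+\kappa^{1/6}+\|a\|_\infty^{1/3}+\|B\|_\infty^{1/2})}\Big(\|u_0-\bar u(0)\|+\sum_i\|\theta^{-1}(\zeta_{i,d}-\bar u)\|_{\cO_{i,d}}\Big),
\]
where $C$ depends only on $\Omega,\cO$ and the $\cO_{i,d}$. Among the leaders in $L^2$ for which some Nash equilibrium gives \eqref{goal}, exactly one has minimal norm.
\end{theorem}

\begin{proof}
Apply Proposition \ref{control} with $L_1=L_2=\cL$, $h=0$ and
\[
s_0=K(1+T^{-1/2}+\kappa^{1/6})+(\|a\|_\infty/\ve)^{1/3}+(\|B\|_\infty/\ve)^{1/2}.
\]
For the last assertion, note that the successful pairs $(f,v)$ form a closed affine set. The difference of two such pairs satisfies $v=\mathcal K_1f+\mathcal K_2v$, with $\mathcal K_1$ bounded and $\mathcal K_2$ compact. By Peetre's lemma, the projection of this set onto the variable $f$ is closed. It therefore has a unique element of minimal norm.
\end{proof}

\section{The semi-linear case}

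Boldface denotes a function together with its gradient: $\mathbf u=(u,\nabla u)$. All nonlinearities for which we prove controllability satisfy
\begin{equation}\label{log4}
|\nabla F(U)|\le C\log^4(e+|U|).
\end{equation}
On bounded subsets of $L^2(Q)$, the map $U\mapsto\nabla F(U)$ is then bounded in every $L^m(Q)$ with $m<\infty$. It is also uniformly continuous in measure, hence uniformly continuous into $L^q(Q)$. By \eqref{GN}, $F(\mathbf u)\in L^2(Q)$ for $u\in X$. These facts, and Lemma \ref{wp}, hold with any other power of the logarithm as well.

\subsection{The optimality system in the semi-linear case}

For $u\in X$ put
\[
\cL_uy=\cL y-\nabla F(\mathbf u)\cdot\mathbf y,\qquad\mathcal R(y)=F(\mathbf u+\mathbf y)-F(\mathbf u)-\nabla F(\mathbf u)\cdot\mathbf y .
\]

\begin{lemma}\label{wp}
Assume \eqref{log4}. For controls in $L^2$, problem \eqref{state} has a solution in $X(0,t)$ for small $t$, and at most one on any interval.

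For each $M$ there are $\delta_M,C_M>0$ with the following property. Suppose that $u$ solves \eqref{state} and $\|u\|_X\le M$. If a source $k$ with $\|k\|\le\delta_M$ is added, then the new solution $u+y$ exists on $[0,T]$, and $\|y\|_X\le C_M\|k\|$. Moreover $\|\mathcal R(y)\|_{L^{r'}}=o(\|k\|)$.
\end{lemma}

\begin{proof}
On a fixed ball of $X(0,t)$, H\"older's inequality gives
\[
\|F(\mathbf z)-F(\mathbf z')\|_{L^{r'}}\le Ct^{1/(2q)}\|z-z'\|_{X(0,t)}.
\]
So local existence follows by contraction. The difference of two solutions solves a linear equation with coefficients in $L^q$, which gives uniqueness.

The operators $\cL_u$ with $\|u\|_X\le M$ are $(\ve_0,s)$-admissible for a common $s$. By the uniform continuity noted above, the Lipschitz constant of $\mathcal R:X\to L^{r'}$ on a ball around $0$ tends to zero with the radius, uniformly in $u$. By \eqref{E2}, the problem $\cL_uy=k+\mathcal R(y)$, $y(0)=0$, is therefore solved by contraction, with the stated bounds.
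\end{proof}

Let $u\in X$ solve \eqref{state}, and define $\phi_i$ by
\begin{equation}\label{phi}
\cL_u^*\phi_i=(u-\zeta_{i,d})\chi_{\cO_{i,d}},\qquad\phi_i(T)=0 .
\end{equation}
Replace $v_i$ by $v_i+k$, with $k$ small and supported in $\cO_i$. By Green's formula, $J_i$ increases by
\begin{equation}\label{incr}
\iint(\alpha_i\phi_i+\mu_iv_i)k+\frac{\mu_i}2\|k\|^2+\frac{\alpha_i}2\|y\|_{\cO_{i,d}}^2+\alpha_i\iint\phi_i\mathcal R(y).
\end{equation}
In particular, $J_i$ is differentiable with respect to $v_i$. As in \cite{AFS,YL}, we call $v$ a \emph{Nash quasi-equilibrium} if these $N$ derivatives vanish. This means that $v_i=-\kappa_i\phi_i$ on $\cO_i$ for all $i$.

We now linearize around a reference pair. Let $\hat u\in X$ satisfy $\hat u(T)=\bar u(T)$, and let $\hat f\in L^\infty(\cO\times(0,T))$. Put
\begin{equation}\label{data}
h=F(\hat{\mathbf u})+\hat f\chi_\cO-\cL\hat u,\qquad w_0=u_0-\hat u(0),\qquad w_{i,d}=\zeta_{i,d}-\hat u,
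\end{equation}
and suppose that $h\in L^2(Q)$. Let $Z=L^2(0,T;H^1_0(\Omega))$, with norm $\|z\|+\|\nabla z\|$. For $z\in Z$ put
\begin{equation}\label{frozen}
L_1y=\cL y-\int_0^1\nabla F(\hat{\mathbf u}+\tau\mathbf z)\,d\tau\cdot\mathbf y,\qquad L_2y=\cL y-\nabla F(\hat{\mathbf u}+\mathbf z)\cdot\mathbf y .
\end{equation}

\begin{lemma}\label{fix}
Assume \eqref{log4}. Suppose that, whenever $\|z\|_Z\le\varrho$, system \eqref{sys} with \eqref{data} and \eqref{frozen} has a solution with $\|f\|_{L^\infty}+\|w\|_X\le\varrho$. Then there is a pair $(f,w)$ satisfying this bound such that the leader $\hat f+f$ has a Nash quasi-equilibrium with state $u=\hat u+w$, and \eqref{goal} holds.
\end{lemma}

\begin{proof}
Let $\Lambda(z)$ be the set of all $w$ that occur in such solutions. It is nonempty and convex, and it lies in the ball $\|w\|_Z\le\varrho$. The coefficients are bounded in $L^{2q}$, so the $\phi_i$ are bounded in $X$ by \eqref{E2}. Thus $w_t$ is bounded in $L^{r'}(0,T;H^{-m})$ for large $m$. By the Aubin--Lions lemma, all the sets $\Lambda(z)$ lie in one compact subset of $Z$.

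If $z_j\to z$ in $Z$, the coefficients converge strongly in $L^q$. Along a subsequence, the corresponding $w$, $\phi_i$ and their gradients converge weakly in $L^r$, and the controls converge weakly-$*$. So we can pass to the limit in \eqref{sys}, and $\Lambda$ has a closed graph.

Kakutani's theorem gives $w\in\Lambda(w)$. Then $u=\hat u+w$ solves \eqref{state} with the leader $\hat f+f$ and $v_i=-\kappa_i\phi_i$, and \eqref{phi} holds.
\end{proof}

\subsection{Exact controllability}

The next lemma replaces the $L^\infty$ bounds on the state that are usually needed for superlinear terms.

\begin{lemma}\label{adm}
Let $F$ satisfy \eqref{growth}, and let $A\ge1$ and $\ve>0$. For all large $s$, the operators \eqref{frozen} are $(\ve,s)$-admissible whenever $\|\hat u\|_Z+\|z\|_Z\le e^{As}$. If $bu\log^p(e+|u|)$ with $p\le4$ is added to $F$, they are $(\ve,s^{3/2})$-admissible.
\end{lemma}

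\begin{proof}
Let $\mathcal U=|\hat{\mathbf u}|+|\mathbf z|$. On $\{\mathcal U\le e^{2As}\}$, the coefficients of order zero and one are $o(s^3)$ and $o(s^2)$, uniformly. The additional term contributes $O(s^4)=o(s^{9/2})$ to the coefficient of order zero. On the complement, the integral of the $q$-th powers of the coefficients is at most
\[
C\iint_{\{\mathcal U>e^{2As}\}}\mathcal U^{1/2}\le Ce^{-3As}\|\mathcal U\|^2\le Ce^{-As}.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{rank}, and let $\bar u$ be a trajectory satisfying \eqref{decay}. Suppose that $F\in C^1$, and that either $\nabla F$ is bounded, or \eqref{compat} and \eqref{growth} hold. Then for all $\alpha_i,\mu_i>0$ and all $u_0\in L^2(\Omega)$ there are a leader $f\in L^\infty(\cO\times(0,T))$ and an associated Nash quasi-equilibrium whose state satisfies $u(T)=\bar u(T)$.
\end{theorem}

\begin{proof}
Take $\hat u=\bar u$ and $\hat f=0$, so that $h=0$.

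If $\nabla F$ is bounded, one value of $s_0$ satisfies \eqref{s0} for all $z$. By \eqref{b1}, Lemma \ref{fix} applies with $\varrho$ large.

In the other case, let $\varrho=e^{3Ks_0}$. By Lemma \ref{adm} with $A=4K$, condition \eqref{s0} holds for all $\|z\|_Z\le\varrho$ once $s_0$ is large. By \eqref{rank} and \eqref{compat}, the vector $(w_{i,d}\chi_{\cO_{i,d}})_i$ lies in $E$, so \eqref{b2} applies. For large $s_0$ its right-hand side is at most $\varrho$, and Lemma \ref{fix} concludes the proof.
\end{proof}

We turn to nonlinearities of the form
\begin{equation}\label{F4}
F(u,\xi)=G(u)+F_0(u,\xi),\qquad G(u)=ug(u),\qquad g(u)=b\log^p(e+|u|),
\end{equation}
where $b\in\mathbb R$, $p\le4$, and $F_0\in C^1$ satisfies \eqref{growth}. We may assume $3\le p\le4$, since otherwise $G$ can be included in $F_0$. We first construct a reference pair with a very small defect.

\begin{proposition}\label{approx}
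Assume \eqref{F4}, let $u_0\in L^2(\Omega)$, and let $\bar u$ be a trajectory. For all large $s$ there are $\hat u\in X$ and $\hat f\in L^\infty(\cO\times(0,T))$ such that, with $h$ defined by \eqref{data},
\[
\hat u(0)=u_0,\qquad(\hat u,\hat f)=(\bar u,0)\ \text{ for }t\ge T/2,\qquad\|\hat u\|_Z\le e^{3s},\qquad\|h\|\le e^{-s^2/2}.
\]
\end{proposition}

\begin{proof}
Choose $t_*\in(0,T/6]$ so that the uncontrolled solution $u^0$ starting from $u_0$ exists on $[0,2t_*]$. With a cut-off in time, form $u^*\in X$ equal to $u^0$ on $[0,t_*]$ and to $\bar u$ on $[2t_*,T]$. Then $h^*=F(\mathbf u^*)-\cL u^*$ belongs to $L^2$ and is supported in $[t_*,2t_*]$. We work on $I=(0,3t_*)$.

\emph{Step 1: the potential.} Let $\rho$ be adapted to some $\omega\subset\subset\cO$. Let $\varpi(t)\in[0,1]$ be smooth, equal to $0$ on $[t_*,2t_*]$ and to $1$ near the ends of $I$. Put
\[
\Phi=s\varphi-s^2\varpi,\qquad\ell=\log(e+e^\Phi),\qquad V=-g(e^\Phi)=-b\ell^p,\qquad W=|b|^{1/2}\ell^{p/2}.
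\]
For $s$ large in terms of $\lambda$, we have $1\le\ell\le2\sigma/\lambda\le2s$ and $|\nabla\ell|\le\sigma|\nabla\rho|$. Hence
\[
W+|\nabla W|\le C_0|b|^{1/2}\sigma^2/\lambda,
\]
with $C_0$ independent of $\lambda$. Fix $\lambda\ge\lambda_0$ so that this is at most $\sigma^2/2$.

Since $\ell\,\partial_\Phi^2\ell$ is bounded, differentiation gives
\[
|\nabla W|^2\le Cs^2W,\qquad|\nabla^2W|\le Cs^2,\qquad|V_t|\le Cs^5 .
\]
Also $W\le C$ on $\Gamma$. So for large $s$, \eqref{W} and \eqref{nu} hold with $\nu=s^3$. Moreover, since $p\le4$,
\begin{equation}\label{key}
|b|\ell^{p-1}\le2s|b|\ell^{p/2}\le Cs^{-1/2}\gamma .
\end{equation}

\emph{Step 2: splitting the nonlinearity.} Let $\mathcal C$ be the closed convex set of all $z\in L^2(I;H^1_0)$ with $\|e^{-\Phi}z\|\le1$ and $\|z\|+\|\nabla z\|\le e^{2s}$. For $z\in\mathcal C$ put $\tilde z=\max\{|z|,e^\Phi\}$. Then
\[
G(u^*+z)-G(u^*)=(c_1+c_2-V)z+S,
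\]
where
\[
c_1=\int_0^1\big(G'(u^*+\tau z)-G'(\tau z)\big)d\tau,\qquad c_2=g(\tilde z)-g(e^\Phi),\qquad S=(g(z)-g(\tilde z))z .
\]

We have $|c_1|\le C\log^4(e+|u^*|)$. This is clear when $|z|\le|u^*|$. Otherwise
\[
|c_1z|=|G(u^*+z)-G(z)-G(u^*)|\le C|u^*|\log^4(e+|z|),
\]
and $x^{-1}\log^4(e+x)$ is decreasing up to a constant factor.

The function $x\mapsto\log(e+e^x)$ is increasing and $1$-Lipschitz, and $x\log(1/x)\le1$ on $(0,1]$. Therefore \eqref{key} gives
\begin{equation}\label{S}
|S|\le Cs^{-1/2}\gamma e^\Phi,\qquad|c_2|\le Cs^{-1/2}\gamma\log^4(e+e^{-\Phi}|z|).
\end{equation}
Where $e^{-\Phi}|z|\le\exp(s^{1/16})$, we get $|c_2|\le Cs^{-1/4}\gamma$. On the remaining set, $\iint|c_2|^q\le Cs^{4q}\exp(-s^{1/16})$, because $\|e^{-\Phi}z\|\le1$. Define
\[
L^zy=\cL y+(V-c_1-c_2)y-\int_0^1\nabla F_0(\mathbf u^*+\tau\mathbf z)\,d\tau\cdot\mathbf y .
\]
By these bounds and Lemma \ref{adm}, $L^z$ is the sum of an $(\ve,s)$-admissible operator, the potential $V$, and a potential bounded by $Cs^{-1/4}\gamma$. This holds for any given $\ve$ once $s$ is large, uniformly for $z\in\mathcal C$.

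\emph{Step 3: control and fixed point.} Let $\vartheta(t)$ be a fixed cut-off that vanishes at the ends of $I$ and equals $1$ where $\varpi<1$. For $\psi\in X(I)$ with $(L^z)^*\psi\in L^2$, apply Proposition \ref{carleman} to $\vartheta e^{-s^2\varpi}\psi$. The potentials of size $O(s^{-1/4}\gamma)$, including $s^2\varpi'$, are absorbed. We obtain
\[
\|\gamma e^\Phi\psi\|\le C\big(\|e^\Phi(L^z)^*\psi\|+\|\gamma e^\Phi\psi\|_\cO+e^{2s-s^2}\|\psi\|\big).
\]
Since $\Phi\ge0$ on the support of $h^*$, \eqref{S} gives
\[
\Big|\iint(h^*+S)\psi\Big|\le Cs^{-1/2}\|\gamma e^\Phi\psi\| .
\]
The duality argument of Proposition \ref{control} now yields $w,f,h$ with
\begin{gather*}
L^zw=h^*+S+f\chi_\cO-h,\qquad w(0)=w(3t_*)=0,\\
\|e^{-\Phi}w\|+\|\gamma^{-1}e^{-\Phi}f\|_\cO+e^{s^2-2s}\|h\|\le Cs^{-1/2}\le1 .
\end{gather*}
Because $\Phi\le s$, \eqref{E1} with the parameter $s^{3/2}$ gives $\|w\|_{X(I)}\le e^{2s}$. Thus $w\in\mathcal C$.

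The coefficients of $L^z$ and the source $S$ depend continuously on $z$, in $L^q$ and $L^2$ respectively. As in Lemma \ref{fix}, Kakutani's theorem provides such a solution with $z=w$. Extend $w,f,h$ by zero and put $\hat u=u^*+w$. Then
\[
F(\hat{\mathbf u})+f\chi_\cO-\cL\hat u=h .
\]
Finally, replace $f$ by a bounded function $\hat f$, supported in $\cO\times I$, with $\|f-\hat f\|\le e^{-s^2}$, and change $h$ accordingly.
\end{proof}

\begin{theorem}\label{thfour}
Assume \eqref{rank} and \eqref{F4}. Let $u_0\in L^2(\Omega)$, and let $\bar u$ be a trajectory satisfying \eqref{decay}. There are $\kappa_*,M>0$, depending on all these data but not on $\alpha_i,\mu_i$, with the following property. If $\kappa\le\kappa_*$, there are a leader $f$ and an associated Nash quasi-equilibrium such that
\[
u(T)=\bar u(T),\qquad\|f\|_{L^\infty}+\|u\|_X\le M .
\]
\end{theorem}

\begin{proof}
Let $\kappa\le1$, and take $(\hat u,\hat f)$ from Proposition \ref{approx}. Then $w_0=0$, and $h$ vanishes for $t\ge T/2$. By Lemma \ref{adm}, for large $s$, \eqref{s0} holds with $s_0=s^{3/2}$ whenever $\|z\|_Z\le1$. The right-hand side of \eqref{b1} is at most
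\[
C_T\,\theta(T/2)^{-1}e^{2Ks^{3/2}-s^2/2}+\kappa\,C(s).
\]
Fix $s$ so that the first term is at most $1/2$. Then fix $\kappa_*\le1$ so that $\kappa_*C(s)\le1/2$. Lemma \ref{fix} applies with $\varrho=1$.
\end{proof}

The range of $p$ cannot be enlarged. The proof is a localized energy estimate of the kind used for heat equations in \cite{AT,FZ}.

\begin{proposition}\label{sharp}
Let $a=0$, $B=0$ and $F(u)=-u\log^p(e+|u|)$ with $p>4$. Suppose that a ball $\mathcal B\subset\subset\Omega$ misses $\cO$ and all the $\cO_i$, and that $\|u_0\|_{\mathcal B}>0$. Then for all small $T$, no controls $f,v_i\in L^2$ give $u(T)=0$.
\end{proposition}

\begin{proof}
Let $u^0$ be the local uncontrolled solution, let $u$ be a controlled one, and put $y=u-u^0$. On at least half of the segment between $u^0$ and $u$, the modulus is at least $|y|/4$. Hence
\[
(F(u)-F(u^0))y\le-\tfrac12y^2\log^p(e+|y|/4).
\]

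Write $\mathcal B=\{d>0\}$ with $d=R^2-|x-x_0|^2$, and choose $k>0$ with $(4k+4)/p<k$. Put $\beta=\exp(-d^{-k})$ in $\mathcal B$, extended by zero, and $\Lambda=d^{-k-1}$. Let $z=\beta y$. In $\mathcal B$, both $\beta\Delta y$ and $\beta^{-1}\Delta(\beta^2y)$ are equal to $\Delta z+O(\Lambda|\nabla z|+\Lambda^2|z|)$. Also
\[
\|\Lambda\nabla z\|^2\le\|\Delta z\|\|\Lambda^2z\|+C\|\Lambda^2z\|^2 .
\]
Testing the equation for $y$ with $\beta^2y$ therefore gives
\[
\frac d{dt}\|\beta y\|^2\le\int_{\mathcal B}\beta^2y^2\big(Cd^{-4k-4}-\log^p(e+|y|/4)\big).
\]
Where the integrand is positive, $|y|\le4\exp(Cd^{-(4k+4)/p})$. By the choice of $k$, the integrand is bounded above by a constant independent of the controls. Thus $u(T)=0$ would imply $\|\beta u^0(T)\|^2\le CT$, which is false for small $T$.
\end{proof}

\subsection{Equilibria and quasi-equilibria}

It remains to show that, for small $\kappa$, no follower gains by a deviation of any size.

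\begin{theorem}\label{nash}
Let $n\ge2$. Assume that \eqref{log4} holds, that $\nabla F$ is Lipschitz, and that $u_0$ and the $\zeta_{i,d}$ are bounded. For each $M$ there is $\kappa_M>0$, depending also on these data, with the following property. If $\kappa\le\kappa_M$, every Nash quasi-equilibrium with $\|f\|_{L^\infty}+\|u\|_X\le M$ is a Nash equilibrium. In particular, under these assumptions and after decreasing $\kappa_*$, Theorem \ref{thfour} provides a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\kappa\le1$. Constants may depend on $M$ and the data, but not on $\alpha_i,\mu_i$. By \eqref{E2}, the $\phi_i$ are bounded in $X$.

We first improve their integrability. For $1<m<\infty$, the operator $-\Delta^2$ with domain $W^{4,m}\cap W^{2,m}_0(\Omega)$ generates an analytic semigroup on $L^m(\Omega)$; see \cite[Section 3.2]{Lu}. By interpolation and duality, for $1<m_1\le m_2<\infty$ and $0<t\le T$, the operators $e^{-t\Delta^2}$, $\nabla e^{-t\Delta^2}$ and $e^{-t\Delta^2}\operatorname{div}$ map $L^{m_1}$ to $L^{m_2}$ with norm at most
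\[
Ct^{-\frac14-\frac n4(\frac1{m_1}-\frac1{m_2})}.
\]

Put $\mathcal U=1+|\mathbf u|+\sum_i|\phi_i|$ and $\beta=\log^4(e+|\mathbf u|)$. The function $\beta$ is bounded in every $L^m(Q)$ with $m<\infty$. Since $X\subset L^4(0,T;H^1_0)$, the function $\mathcal U$ is bounded in $L^3(0,T;L^2)$. The equations for $u$ and the $\phi_i$ have the form
\[
\pm y_t+\Delta^2y=k_0+\nabla\cdot k_1,\qquad|k_0|+|k_1|\le C\beta\,\mathcal U,
\]
with $k_1=0$ in the case of $u$.

Suppose that $\mathcal U$ is bounded in $L^3(0,T;L^m)$ for some $m\ge2$. Then $\beta\,\mathcal U$ is bounded in $L^2(0,T;L^{m_1})$, where $\frac1{m_1}=\frac1m+\frac1{4n}$. Let $m\le m_2<\infty$ satisfy $\frac1{m_2}\ge\frac1m-\frac1{4n}$. The kernel in Duhamel's formula is $O(t^{-3/8})$ and so belongs to $L^{6/5}(0,T)$. The initial datum contributes $O(t^{-1/4})$, which belongs to $L^3(0,T)$. By Young's inequality, $\mathcal U$ is bounded in $L^3(0,T;L^{m_2})$. Iterating, we bound the $\phi_i$ in $L^3(0,T;L^m)$ for every finite $m$.

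For $y\in X$ we have $\mathbf y\in L^4(0,T;L^2)\cap L^2(0,T;H^1)$. This space embeds in $L^3(0,T;L^{m_0})$ for some $m_0>2$. Since $|\mathcal R(y)|\le C|\mathbf y|^2$, it follows that
\[
\Big|\iint\phi_i\mathcal R(y)\Big|\le C\|y\|_X^2 .
\]

Now let follower $i$ replace $v_i$ by $v_i+k$. If $\|k\|\le\delta_M$, then by Lemma \ref{wp} and \eqref{incr} the cost increases by at least $\mu_i(\frac12-C\kappa)\|k\|^2$. This is nonnegative for small $\kappa$.

If $\|k\|>\delta_M$, we use that $\|v_i\|\le C\kappa\le\delta_M/2$ for small $\kappa$. The new cost is then at least $\mu_i\delta_M^2/8$, whereas $J_i(f;v)\le C\mu_i\kappa$. For small $\kappa$ the new cost is again larger. Hence $v_i$ is a global minimizer of $J_i$.
\end{proof}

\end{document}
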